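\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\newcommand{\NRC}{\mathrm{NRC}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Neural Regression Collapse Certifies Generalization of\\
Weight-Decay Minimizers When Targets Are High-Dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression networks trained with weight decay often exhibit Neural Regression Collapse (NRC): their last-layer features fall into the row space of the last-layer weights. The usual explanation treats the features as free variables. It therefore predicts collapse for any targets, including pure noise, and says nothing about test error. We show that in actual networks collapse can certify generalization. We study global minimizers of the weight-decayed squared loss for wide, fully connected ReLU networks of fixed depth $L\ge3$, on bounded data with an arbitrary relation between inputs and targets. Suppose that the target dimension $n$ exceeds an effective dimension of the inputs, and that the sample size $M$ exceeds $n$, both by polylogarithmic factors in $M$. We prove that if the training features collapse and the last layer is well conditioned, then the test error is at most a constant multiple of the training error plus a vanishing term. No norm of the weights or of the regression function enters the bound. If instead a minimizer with a well-conditioned last layer fits isotropic random targets, then only a fraction $\tilde O(n/M)$ of its feature variance lies in the row space. Collapse in further layers relaxes the condition on the inputs by a factor $n$ per layer. Finally, for an explicit linear task with small weight decay and $M=n^a$, we prove that minimizers neither generalize nor collapse when $1<a<L$, generalize when $a>L$, and satisfy NRC1--NRC3 in the limit when $a>L+2$.
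\end{abstract}

\section{Introduction}

Neural collapse is the tendency of trained classifiers to arrange their last-layer features and weights in a rigid, low-dimensional configuration \citep{papyan}. Andriopoulos, Dong, Guo, Zhao and Ross \citep{nrc} found its counterpart for regression with $n$-dimensional targets. It has three parts: (NRC1) the last-layer features become $n$-dimensional; (NRC2) they lie in the row space of the last weight matrix $W$; and (NRC3) $WW^T$ is proportional to a shifted square root of the target covariance. They derived all three in the Unconstrained Feature Model (UFM), and they left open how collapse is related to generalization.

There are good reasons to expect no relation. The inputs do not appear in the UFM, so it predicts the same geometry for learnable targets and for noise. Classifiers have been seen to collapse on random labels \citep{zhu}. Moreover, any regression network can be made to collapse without changing its predictions. It is enough to append a hidden layer that copies the output, shifted to be positive, and to take $W=I_n$.

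This last operation has a cost, however. It multiplies the product of the squared Frobenius norms of the layers by $n$. We show that when $n$ is large, a weight-decay minimizer cannot afford both this cost and the cost of memorizing its data. Let inputs and targets lie in unit balls, and let the network be a wide ReLU network of fixed depth. Our main theorem says that, with high probability, every global minimizer satisfies
\[
\sqrt{\text{test MSE}}\ \le\ \kappa\left[\sqrt{\text{training MSE}+\frac{\NRC2}{1-\NRC2}}
+\tilde O\left(\sqrt{\frac{\Deff}{n}}+\sqrt{\frac nM}\right)\right].
\]
Here $\kappa$ is the condition number of $W$, $M$ is the sample size, and $\tilde O$ hides a depth-dependent power of $\log M$. The effective dimension $\Deff$ depends only on the training inputs. It is polylogarithmic in $M$, in any ambient dimension, for inputs with independent uniform coordinates whose variances follow a summable power law. Nothing is assumed about how the targets depend on the inputs.

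We complement this with three results. First, for well-conditioned high-dimensional targets, a minimizer that overfits the covariance between predictions and targets is very far from collapse (Theorem~\ref{thm:cov} and Corollary~\ref{cor:random}). Second, when the last $\ell$ hidden layers collapse, $\Deff/n$ improves to $\Deff/n^\ell$ (Theorem~\ref{thm:deep}). Third, on an explicit task we prove that minimizers do collapse, at a sample size within a factor $n^{2+o(1)}$ of the one at which they begin to generalize (Theorem~\ref{thm:task}).

These results concern large $n$. They give no information for $n\le3$, the range of the experiments in \citep{nrc}.

\section{Related work}

Most of the theory of neural collapse uses the UFM \citep{mixon,fang,zhu}. Collapse has also been proved for some complete networks, including wide networks that end in several linear layers \citep{jacotwide} and very deep residual networks and transformers \citep{sukenikres}. In the deep UFM with many classes, low-rank bias makes collapse suboptimal \citep{sukeniklow}. These results describe the training set.

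Hui, Belkin and Nakkiran \citep{hui} argued that collapse is mainly an optimization phenomenon. Positive results on generalization are of three kinds. The first treats shallow classifiers on separated or Gaussian-mixture data \citep{hongling,wumondelli}. The second gives bounds that retain the norms or the Rademacher complexity of the feature extractor \citep{galantitransfer,pinto}, and so does not by itself exclude memorization there. The third is closest in spirit to this paper. Galanti, Galanti and Ben-Shaul \citep{galantidepth} bound the test error by comparing the depth at which classes separate with the depth needed to fit corrupted labels. They assume, among other things, that the algorithm's mistakes are uniformly distributed. We also compare the trained network with a memorizing one, but we compare weight norms and construct the memorizing network. To our knowledge, no earlier theorem derives generalization of deep weight-decay minimizers from collapse on the training set for arbitrary regression functions.

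For regression, Dong et al.\ \citep{dong} observed that strongly collapsed models have large test error. Those models also have large training error, which our bound allows. Rangamani and Unal \citep{deepnrc} observed collapse in several consecutive layers and interpreted it, on empirical grounds, as a sign of feature learning.

Our proofs use several known ideas. Jacot \citep{jacotrank} showed that weight decay in very deep networks favors fitting the data through a bottleneck, which can underestimate the true rank unless the sample is large; see also \citep{timor}. We combine a bottleneck of logarithmic width with Barron's Fourier method \citep{barron}. The $\sqrt M$ cost of memorizing scalar labels with two layers appears in \citep{bubeck}. We also use layer peeling \citep{neyshabur}, the localization lemma of Srebro, Sridharan and Tewari \citep{sst}, and the entropic Kneser--Poulsen theorem of Aishwarya and Li \citep{aishwarya}.

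\section{Neural regression collapse in deep ReLU networks}

Let $S=\{(x_i,y_i)\}_{i=1}^M$, with $M\ge3$, be an i.i.d.\ sample from a distribution $\cD$ on $\R^D\times\R^n$ under which $|x|\le1$ and $|y|\le1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma$ for the ReLU. A network of depth $L\ge3$ computes
\[
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad f=Wh+b,
\]
where $W=W_L$ and $h=h_{L-1}$. Every hidden layer has at least $nM+1$ neurons. As in \citep{nrc}, all parameters except the output bias are penalized:
\begin{equation}\label{eq:obj}
\frac1{2M}\sum_{i=1}^M|f(x_i)-y_i|^2+\frac\lambda2\Big(\sum_{l\le L}\|W_l\|_F^2+\sum_{l<L}|b_l|^2\Big),\qquad\lambda>0.
\end{equation}
A \emph{minimizer} always means a global minimizer of \eqref{eq:obj}.

Let $\E_S$ denote the sample average and $\E_\cD$ the expectation. For vector-valued functions $g,g'$ of $(x,y)$, put
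\[
\|g\|_S^2=\E_S|g|^2,\qquad \cov_S(g,g')=\E_S\langle g-\E_Sg,\,g'-\E_Sg'\rangle,\qquad \sd_S(g)^2=\cov_S(g,g),
\]
and define $\|g\|_\cD$, $\cov_\cD$ and $\sd_\cD$ in the same way. The training and test errors are $\cE_S=\|f-y\|_S^2$ and $\cE_\cD=\|f-y\|_\cD^2$. The sample covariance matrix of the targets is $\Sigma$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Constants denoted by $C$ depend only on $L$, and $k=\lceil\log M\rceil$.

\subsection{Definition of neural regression collapse}

Let $\Pi$ be the orthogonal projection onto the row space of $W$. Let $\Pi_{\mathrm{PCA}}$ be the projection onto the top $n$ principal components of the training features. We use centered, variance-weighted forms of the first two metrics of \citep{nrc}:
\[
\NRC1=\frac{\sd_S((I-\Pi_{\mathrm{PCA}})h)^2}{\sd_S(h)^2}\ \le\ \NRC2=\frac{\sd_S((I-\Pi)h)^2}{\sd_S(h)^2}.
\]
They vanish whenever the original metrics vanish. The third metric is unchanged: for a parameter $\gamma\in(0,\lambda_{\min})$,
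\[
\NRC3=\left\|\frac{WW^T}{\|WW^T\|_F}-\frac{\Sigma^{1/2}-\sqrt\gamma\,I}{\|\Sigma^{1/2}-\sqrt\gamma\,I\|_F}\right\|_F^2 .
\]
Our bounds use the condition number $\kappa=s_1(W)/s_n(W)$ in place of NRC3, where $s_j$ is the $j$th largest singular value. If $\NRC3=0$, then
\[
\kappa^2=\frac{\sqrt{\lambda_{\max}}-\sqrt\gamma}{\sqrt{\lambda_{\min}}-\sqrt\gamma},
\]
which equals $1$ for whitened targets. It is convenient to combine the two quantities into a \emph{collapse score}
\[
\chi=(1-\NRC2)/\kappa^2\in[0,1],
\]
with $\chi=0$ if $W$ has rank less than $n$.

\subsection{Effective dimension of the inputs}

We measure how costly it is to separate the training inputs with $k$ linear features:
\begin{equation}\label{eq:deff}
\Deff=\inf\Big\{\|Q\|_F^2\,\max_{i,j}|Q(x_i-x_j)|^2\ :\ Q\in\R^{k\times D},\ \min_{i\ne j}|Q(x_i-x_j)|\ge1\Big\}.
\end{equation}
This is at least $1/4$. It is finite when the inputs are distinct, which we assume.

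For an example, let $x$ be uniform on a box $\prod_j[0,a_j]$ with $a_1\ge a_2\ge\dots$, $\sum_ja_j^2=1$ and $D\ge k$. Lemma~\ref{lem:deff} gives $\Deff\le C/a_k^2$ with probability at least $1-1/M$. Up to a constant, this bound is the total variance divided by the variance of the $k$th principal component. It is $O(D)$ for a cube. If $a_j^2\propto j^{-\beta}$ with $\beta>1$ fixed, it is $O((\log M)^\beta)$, however large $D$ is.

\section{Collapse and generalization}

Put
\[
\Lambda=C(\log M)^{L/2+4},
\]
with $C$ sufficiently large. Theorems~\ref{thm:main}, \ref{thm:cov} and~\ref{thm:deep} hold on a single event, simultaneously for all admissible widths and all $\lambda>0$. The proofs are in the appendix.

\subsection{Collapsed minimizers generalize}

\begin{theorem}\label{thm:main}
With probability at least $1-1/M$, every minimizer whose last layer has rank $n$ satisfies
\begin{equation}\label{eq:main}
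\sqrt{\cE_\cD}\ \le\ \kappa\left[\sqrt{\cE_S+\frac{\NRC2}{1-\NRC2}}
+\Lambda\left(\sqrt{\frac{\Deff}{n}}+\sqrt{\frac nM}\right)\right].
\end{equation}
The right-hand side also bounds $\|W\|\cdot\|(I-\Pi)(h-\E_Sh)\|_\cD$.
\end{theorem}

The theorem has the following consequences in the range $\Lambda^2\Deff\ll n\ll M/\Lambda^2$.
\begin{enumerate}
\item If $\cE_S\to0$, $\NRC2\to0$ and $\kappa$ stays bounded, then $\cE_\cD\to0$. All three hypotheses can be checked on the training set. They suffice even though the architecture can interpolate any targets.
\item If $\NRC2\to0$ and $\kappa\to1$, then $\cE_\cD\le\cE_S+o(1)$ at every level of training error. Such a minimizer may underfit, but it cannot overfit.
\item Under the hypotheses of the first item, the features of test points also lie near the training subspace, on the scale $1/\|W\|$ set by the last layer.
\item The proof uses optimality only through the inequalities $\sd_S(f)\le1$ and \eqref{eq:P} below. The theorem therefore holds for any trained network that satisfies these two.
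\end{enumerate}

The proof has two steps. We first show that arbitrary targets can be memorized at a cost that does not grow with $n$. It follows that every minimizer obeys
\begin{equation}\label{eq:P}
P:=\prod_{l=1}^L\|W_l\|_F\ \le\ Ck^{L/2+1}\sqrt{\Deff M}.
\end{equation}
A standard norm-based bound, of order $P/\sqrt M$, is vacuous under \eqref{eq:P}. In the second step we observe that, for a collapsed network that fits the data, each last-layer neuron agrees on the training set with an affine function of the target. Each neuron thus solves its own scalar regression problem. We bound the test errors of these problems one at a time and pass them through $W$. This replaces $\|W\|_F$ by $\|W\|$, which gains a factor $\sqrt n/\kappa$.

\subsection{Overfitting minimizers are far from collapse}

A much weaker form of collapse already carries information. Define
\[
U=\|W\|_F\cdot\sd_S(h).
\]
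Up to a constant factor, $U$ is the UFM regularizer of $W$ and the centered features, minimized over rescalings $(tW,h/t)$. At the UFM optimum of \citep[Theorem 4.1]{nrc} we have $U\le\Tr\Sigma^{1/2}\le\sqrt n$. For a minimizer of \eqref{eq:obj} we always have $U\le P\le\Lambda\sqrt{\Deff M}$.

\begin{theorem}\label{thm:cov}
With probability at least $1-1/M$, every minimizer satisfies
\begin{equation}\label{eq:cov}
\big|\cov_\cD(f,y)-\cov_S(f,y)\big|\ \le\ \Lambda\left(\sqrt{\lambda_{\max}\Deff}+\frac{U+\sqrt{\Deff}}{\sqrt M}\right).
\end{equation}
If $\chi>0$, then also
\begin{equation}\label{eq:chi}
U\le\sqrt{n/\chi},\qquad \sd_\cD(f)\le\chi^{-1/2}\Big(\sd_S(f)+\Lambda\sqrt{\Deff/n}\Big).
\end{equation}
\end{theorem}

Since $\Tr\Sigma\le1$, well-conditioned targets have $\lambda_{\max}=O(1/n)$.

\begin{corollary}\label{cor:random}
On the event of Theorem~\ref{thm:cov}, let $\delta\ge\Lambda\big(\sqrt{\lambda_{\max}\Deff}+\sqrt{\Deff/M}\big)$. Every minimizer with $\cov_S(f,y)-\cov_\cD(f,y)\ge2\delta$ satisfies
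\[
U\ge\frac{\delta\sqrt M}{\Lambda},\qquad \chi\le\frac{\Lambda^2}{\delta^2}\cdot\frac nM .
\]
If $y$ is independent of $x$, $\Tr\Sigma\ge1/2$ and $\cE_S\le1/8$, then $\cov_S(f,y)-\cov_\cD(f,y)\ge1/4$.
\end{corollary}

Suppose that $\Lambda^2\lambda_{\max}\Deff\to0$ and $\Lambda^2n/M\to0$. We draw two conclusions.
\begin{enumerate}
\item When a minimizer fits random targets, the UFM predicts $\NRC2=0$. In the actual network, $\NRC2\to1$ unless $W$ is badly conditioned. Widening the network does not change this. Hence expressive power alone does not justify treating the features as free.
\item Partial collapse gives a partial guarantee. Call $\cov(f,y)/(\sd(f)\sd(y))$ the correlation of predictions and targets. If $\chi$ and $\sd_S(f)$ are bounded away from zero, then the test correlation is at least $\sqrt\chi$ times the training correlation, minus $o(1)$.
\end{enumerate}

\subsection{Collapse in several layers}

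Theorem~\ref{thm:main} does not cover isotropic inputs with $D\ge n$. These can be handled when collapse extends below the last layer, as observed in \citep{deepnrc}. For a network with nonzero weight matrices, let
\[
r_l=\|W_l\|_F^2/\|W_l\|^2,\qquad G_l=\prod_{j>l}\|W_j\|
\]
be the stable rank of layer $l$ and the gain of the layers above it.

\begin{theorem}\label{thm:deep}
With probability at least $1-1/M$, the following holds for every minimizer with nonzero weight matrices. Let $1\le p<L$. For $p\le l<L$, let $A_l(y)=T_ly+c_l$ be any affine maps into layer $l$, possibly depending on the sample. Put $K=1+\sum_{l=p}^{L-1}G_l\|T_l\|$. Then
\[
\sqrt{\cE_\cD}\ \le\ \sqrt{\cE_S}+2\sum_{l=p}^{L-1}G_l\|h_l-A_l\|_S
+\Lambda\left(\sqrt{\frac{\Deff}{r_{p+1}\cdots r_L}}+K\sqrt{\frac nM}\right).
\]
\end{theorem}

In the ideal case, the last $\ell=L-p$ weight matrices are multiples of rank-$n$ partial isometries, and the training features in layer $l$ are an isometric copy of the targets scaled by $1/G_l$. Then the middle sum vanishes, $K=\ell+1$, and the input term is $\Lambda\sqrt{\Deff/n^\ell}$. For instance, two collapsed layers suffice for inputs uniform on a cube of dimension $k\le D\ll n^2/\Lambda^2$.

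\subsection{A task on which minimizers collapse}

We now show that the hypotheses of Theorem~\ref{thm:main} are met by actual minimizers. Let $\xi\in[0,1]^n$ have independent coordinates with density $2\sin^2(\pi t)$. Let $\zeta$ be uniform on $[0,1]^k$ and independent of $\xi$. Set
\begin{equation}\label{eq:task}
y=\xi/\sqrt{2n},\qquad x=\big(y,\ \zeta/\sqrt{2k}\big).
\end{equation}
The network must read off $n$ low-variance coordinates and ignore $k$ high-variance ones. The best constant predictor has test error $V=\mathrm{Var}(\xi_1)/2$, a positive absolute constant.

\begin{theorem}\label{thm:task}
Fix $L\ge3$ and $a>1$. Consider the task \eqref{eq:task} with $n\to\infty$, $M=\lceil n^a\rceil$ and $\lambda n^3\to0$. With probability at least $1-2/M$ we have $\Deff=O(\log M)$, and the following hold uniformly over all minimizers.

(i) For every $a$, $\cE_S\to0$.

(ii) If $a<L$, then $\cE_\cD\ge V-o(1)$ and $\chi\to0$.

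(iii) If $a>L$, then $\cE_\cD\to0$.

(iv) If $a>L+2$, then $\chi\to1$, and $\NRC1$, $\NRC2$ and $\NRC3$ (with $\gamma=\lambda_{\min}/4$) all tend to $0$.
\end{theorem}

On this task the training error vanishes in every regime, while the collapse score separates memorization in (ii) from learning in (iv). Part (iv) establishes NRC1--NRC3 for the objective \eqref{eq:obj} itself, with a ReLU in every hidden layer. We do not determine whether collapse occurs for $L\le a\le L+2$.

\section{Conclusion}

For wide ReLU networks of fixed depth, and targets whose dimension is large compared with the effective dimension of the inputs, collapse of a weight-decay minimizer with a well-conditioned last layer is evidence that it has learned. The reason is that memorization can be done cheaply through a narrow bottleneck, which leaves no room in the weight budget to memorize and also collapse. The UFM cannot see this because it ignores the cost of producing the features. It remains open what happens in small target dimension, whether the ratio $\Deff/n$ is optimal, and when gradient descent reaches networks that satisfy \eqref{eq:P}.

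\begin{thebibliography}{99}\small

\bibitem{aishwarya} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664.

\bibitem{nrc} G.~Andriopoulos, Z.~Dong, L.~Guo, Z.~Zhao, and K.~Ross. The prevalence of neural collapse in neural multivariate regression. \emph{NeurIPS}, 2024.

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334, 2002.

\bibitem{bubeck} S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

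\bibitem{dong} Z.~Dong, B.~Adhikari, G.~Andriopoulos, and K.~Ross. Geometric analysis of neural regression collapse via intrinsic dimension. arXiv:2510.01105.

\bibitem{fang} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118, 2021.

\bibitem{galantidepth} T.~Galanti, L.~Galanti, and I.~Ben-Shaul. On the implicit bias towards minimal depth of deep neural networks. arXiv:2202.09028.

\bibitem{galantitransfer} T.~Galanti, A.~Gy\"orgy, and M.~Hutter. On the role of neural collapse in transfer learning. arXiv:2112.15121.

\bibitem{hongling} W.~Hong and S.~Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832.

\bibitem{hui} L.~Hui, M.~Belkin, and P.~Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384.

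\bibitem{jacotrank} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.

\bibitem{jacotwide} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, and M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.

\bibitem{mixon} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

\bibitem{neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

\bibitem{papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117, 2020.

\bibitem{pinto} A.~Pinto, A.~Rangamani, and T.~Poggio. On generalization bounds for neural networks with low rank layers. arXiv:2411.13733.

\bibitem{deepnrc} A.~Rangamani and A.~Unal. Deep neural regression collapse. arXiv:2603.23805.

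\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

\bibitem{sukeniklow} P.~S\'uken\'ik, C.~Lampert, and M.~Mondelli. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? \emph{NeurIPS}, 2024.

\bibitem{sukenikres} P.~S\'uken\'ik, C.~Lampert, and M.~Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. \emph{NeurIPS}, 2025.

\bibitem{timor} N.~Timor, G.~Vardi, and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760.

\bibitem{wumondelli} D.~Wu and M.~Mondelli. Neural collapse beyond the unconstrained features model: Landscape, dynamics, and generalization in the mean-field regime. arXiv:2501.19104.

\bibitem{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.

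\end{thebibliography}

\appendix

\section{Supplementary lemmas}

Throughout the appendix we write
\[
P_l=\prod_{j\le l}\|W_j\|_F,\qquad P=P_L,\qquad \rho=\frac1L\sum_{l=1}^L\|W_l\|_F^2,\qquad \nu=\NRC2.
\]
By the AM--GM inequality, $P^2\le\rho^L$. The quantity $2\sd_S(g)^2$ is the average of $|g(x_i,y_i)-g(x_j,y_j)|^2$ over all pairs $(i,j)$. Composing $g$ with a $t$-Lipschitz map therefore multiplies $\sd_S(g)$ by at most $t$. In particular $\sd_S(h)\le P_{L-1}$, which gives $U\le P$.

\subsection{The cost of memorization}

\begin{lemma}\label{lem:deff}
Let $Q_0\in\R^{k\times D}$. Suppose that $Q_0x$ has a density bounded by $1$ and support of diameter at most $\sqrt k$. Then $\Deff\le C\|Q_0\|_F^2/k$ with probability at least $1-1/M$.
\end{lemma}

\begin{proof}
Let $c=e^{-3}/\sqrt{2\pi e}$. A ball of radius $c\sqrt k$ in $\R^k$ has volume at most $(c\sqrt{2\pi e})^k\le M^{-3}$. By a union bound, with probability at least $1-1/M$, all pairs $i\ne j$ satisfy $|Q_0(x_i-x_j)|\ge c\sqrt k$. Take $Q=Q_0/(c\sqrt k)$ in \eqref{eq:deff}.
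\end{proof}

\begin{lemma}\label{lem:mem}
For every sample with distinct inputs, every minimizer satisfies $\rho^L\le Ck^{L+2}\Deff M$. In particular, \eqref{eq:P} holds.
\end{lemma}

\begin{proof}
We construct an interpolating network and compare with it. Unused neurons have zero parameters. Choose $Q$ admissible in \eqref{eq:deff} with $\|Q\|_F^2\Delta^2\le2\Deff$, where $\Delta=\max_{i,j}|Q(x_i-x_j)|$. Note that $1\le\Delta\le2\|Q\|_F$.

\textbf{Step 1: the bottleneck.} Define $q\in\R^k$ by $q_s=-\min_i(Qx_i)_s$, so that $|q|\le\|Q\|_F$. Then $z_i=Qx_i+q$ lies in $[0,\Delta]^k$, and $|z_i|\le R:=\sqrt k\,\Delta$. Let the first layer map $x_i$ to $\tilde z_i=(z_i,R)$, using the weights $Q$ and the bias $(q,R)$. Its parameters have squared norm at most $6k\|Q\|_F^2$. Let each of the next $L-3$ layers be the identity on these $k+1$ nonnegative coordinates.

\textbf{Step 2: kernel interpolation.} Let $\omega\sim N(0,2\log(2M)I_k)$, and define
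\[
\Omega_{ij}=\E\cos\langle\omega,z_i-z_j\rangle=\exp\big(-\log(2M)\,|z_i-z_j|^2\big).
\]
The diagonal entries equal $1$ and the others lie in $[0,1/(2M)]$, so $\Omega\succeq I/2$. Let $Y=[y_1\cdots y_M]$, and let $u_1,\dots,u_M$ be the columns of $Y\Omega^{-1}$. Put
\[
F_\omega(\tau)=\sum_ju_j\cos(\tau-\langle\omega,z_j\rangle)=p_\omega\cos\tau+p'_\omega\sin\tau,\qquad B_\omega^2=|p_\omega|^2+|p'_\omega|^2 .
\]
Then $\E F_\omega(\langle\omega,z_i\rangle)=y_i$. Both $|F_\omega'|$ and $|F_\omega''|$ are at most $B_\omega$, and
\[
\E B_\omega^2=\sum_{i,j}\langle u_i,u_j\rangle\Omega_{ij}=\Tr(Y\Omega^{-1}Y^T)\le2M .
\]

\textbf{Step 3: conversion to neurons.} Let $\tau_0$ and $\tau_1$ be the minimum and maximum of $\langle\omega,z_i\rangle$ over $i$. Then $\tau_1-\tau_0\le|\omega|\Delta$. For $s\in[\tau_0,\tau_1]$, Taylor's formula gives
\[
F_\omega(s)=F_\omega(\tau_0)+F'_\omega(\tau_0)\,\sigma(s-\tau_0)+\int_{\tau_0}^{\tau_1}F''_\omega(\tau)\,\sigma(s-\tau)\,d\tau .
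\]
For $\tau\in[\tau_0,\tau_1]$ we have $|\tau|\le|\omega|R$. Hence $\langle\omega,z_i\rangle-\tau=\langle v,\tilde z_i\rangle$, where $v=(\omega,-\tau/R)$ has $|v|\le\sqrt2|\omega|$.

Let $\mathcal A$ be the set of $n\times M$ matrices whose $i$th column is $w\,\sigma(\langle v,\tilde z_i\rangle)$, for some $|w|\le1$ and $|v|\le1$. This set is compact and contains $0$, and so does its convex hull. Put $s=\langle\omega,z_i\rangle$ in Taylor's formula and average over $\omega$. With $b=\E F_\omega(\tau_0)$, this expresses $Y-b\mathbf 1^T$ as an integral of elements of $\mathcal A$ against a positive measure. By Cauchy--Schwarz, the total mass is at most
\[
\E\big[\sqrt2\,|\omega|\,B_\omega(1+|\omega|\Delta)\big]\le\Gamma:=Ck^2\Delta\sqrt M .
\]
Thus $Y-b\mathbf 1^T\in\Gamma\operatorname{conv}\mathcal A$. By Carath\'eodory's theorem, there are $nM+1$ pairs $(w_j,v_j)$ of vectors of norm at most one, and a probability vector $\pi$, such that
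\[
y_i=b+\sum_j\Gamma\pi_j\,w_j\,\sigma(\langle v_j,\tilde z_i\rangle)\qquad\text{for all } i.
\]
Give $W_{L-1}$ the rows $\sqrt{\Gamma\pi_j}\,v_j^T$ and $W_L$ the columns $\sqrt{\Gamma\pi_j}\,w_j$. Each has squared Frobenius norm at most $\Gamma$.

\textbf{Step 4: balancing.} The product of our bounds on the $L$ squared layer norms is
\[
\Theta=6k\|Q\|_F^2\,(k+1)^{L-3}\,\Gamma^2\le Ck^{L+2}\Deff M .
\]
Among the hidden layers only the first has a bias. Multiplying $(W_1,b_1),W_2,\dots,W_L$ by positive numbers with product one therefore leaves $f$ unchanged. In this way we make each squared layer norm at most $\Theta^{1/L}$. The resulting network has zero training error, so its objective is at most $\lambda L\Theta^{1/L}/2$. Every minimizer therefore has $\rho\le\Theta^{1/L}$.
\end{proof}

\subsection{Comparing training and test norms}

Define classes of real functions on $\{|x|\le1,\ |y|\le1\}$ by
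\begin{align*}
\cG_0&=\{\langle u,x\rangle+\langle u',y\rangle:\ |u|+|u'|\le1\},\\
\cG_{l+1}&=\operatorname{conv}\{\pm(\sigma(g+c)-\sigma(c)):\ g\in\cG_l,\ |c|\le1\}.
\end{align*}
All these functions are bounded by $1$. The function $\sigma(g+c)-\sigma(c)$ equals $g$ when $c\ge1$ and $0$ when $c\le-1$. Hence $\cG_l\subset\cG_{l+1}$, and allowing all $c\in\R$ does not enlarge $\cG_{l+1}$. Let
\[
N_l(g)=\inf\{t>0:\ g-c\in t\,\cG_l\text{ for some }c\in\R\}.
\]
This is a seminorm on the functions for which it is finite. We have $N_{l+1}\le N_l$, and homogeneity of $\sigma$ gives $N_{l+1}(\sigma(g))\le N_l(g)$. For vector-valued $g$, put $N_l(g)^2=\sum_jN_l(g_j)^2$. Applying Cauchy--Schwarz to each row of a matrix $T$ gives $N_l(Tg+c)\le\|T\|_FN_l(g)$. Also $N_0(Tx+c)$ and $N_0(Ty+c)$ are at most $\|T\|_F$. With $N=N_L$, induction on the layers now gives
\begin{equation}\label{eq:N}
N(h_l)\le P_l,\quad N(f)\le P,\quad N(Ty+c)\le\|T\|_F,\quad N(\sigma(Ty+c))\le\|T\|_F .
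\end{equation}
These bounds hold for all widths and all biases.

\begin{lemma}\label{lem:iso}
Let $\alpha=Ck^{3/2}/\sqrt M$, with $C$ sufficiently large. With probability at least $1-1/M$, every vector-valued $g$ with $N(g)<\infty$ satisfies
\begin{equation}\label{eq:iso}
\big|\|g\|_\cD-\|g\|_S\big|\le\alpha N(g),\qquad\big|\sd_\cD(g)-\sd_S(g)\big|\le\alpha N(g).
\end{equation}
On the same event, any two such functions of the same dimension satisfy
\begin{equation}\label{eq:bil}
\big|\cov_\cD(g,g')-\cov_S(g,g')\big|\le2\alpha\big[N(g)\sd_S(g')+N(g')\sd_S(g)+2\alpha N(g)N(g')\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathfrak R(\cF)$ be the supremum, over all $M$-point samples, of $\E_\epsilon\sup_{g\in\cF}|M^{-1}\sum_i\epsilon_ig(x_i,y_i)|$, where the $\epsilon_i$ are independent random signs. We have $\mathfrak R(\cG_0)\le2/\sqrt M$. The contraction principle gives $\mathfrak R(\cG_{l+1})\le2\mathfrak R(\cG_l)+3/\sqrt M$. The class
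\[
\cF=\{(g-c)/2:\ g\in\cG_L,\ |c|\le1\}
\]
is therefore bounded by $1$ and has $\mathfrak R(\cF)\le C/\sqrt M$. It is separable in the uniform norm, so the suprema below are measurable. We use two known results.
\begin{itemize}
\item The localization lemma \citep[Lemma 2.2]{sst}, for the loss $t\mapsto t^2$: for every sample and every $s>0$,
\[
\E_\epsilon\sup_{g\in\cF,\ \|g\|_S\le s}\Big|\frac1M\sum_i\epsilon_i\,g(x_i,y_i)^2\Big|\le C\,s\log^{3/2}(64M)\,\mathfrak R(\cF).
\]
\item Talagrand's inequality \citep{bousquet}: for a class of $[0,1]$-valued functions $\phi$ of variance at most $r^2$, the variable $Z=\sup_\phi|\E_S\phi-\E_\cD\phi|$ satisfies $Z\le C(\E Z+r\sqrt{t/M}+t/M)$ with probability at least $1-e^{-t}$.
\end{itemize}

Put $\beta=k^{3/2}/\sqrt M$ and
\[
Z_r=\sup\big\{\,|\|g\|_S^2-\|g\|_\cD^2|:\ g\in\cF,\ \|g\|_\cD\le r\big\}.
\]
Each $g$ in this supremum has $\|g\|_S^2\le r^2+Z_r$. Symmetrization, the localization lemma and Jensen's inequality give $\E Z_r\le C\beta\sqrt{r^2+\E Z_r}$. Thus $\E Z_r\le C\beta r$ for $r\ge\beta$. Apply Talagrand's inequality to $\phi=g^2$, with $t=3\log M$ and $r=2^j\beta$ for $0\le j\le k$. Since $2^k\beta\ge1$, with probability at least $1-M^{-2}$ all $g\in\cF$ satisfy
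\[
\big|\|g\|_S^2-\|g\|_\cD^2\big|\le C\beta\max(\|g\|_\cD,\beta),\qquad\text{and hence}\qquad\big|\|g\|_S-\|g\|_\cD\big|\le C\beta .
\]
Minimizing over $|c|\le1$ gives $|\sd_S(g)-\sd_\cD(g)|\le C\beta$ for all $g\in\cG_L$. By symmetrization and the bounded differences inequality, we also have $|\E_Sg-\E_\cD g|\le C\beta$ on $\cG_L$, with probability at least $1-M^{-2}$. Under either measure, the norm of $g+c$ is the Euclidean length of $(\sd(g),\E g+c)$. So the two norms of $g+c$ differ by at most $C\beta$, for every $c\in\R$. Scaling gives \eqref{eq:iso} for scalar functions. The triangle inequality in $\ell_2$, applied across coordinates, gives it for vector-valued ones.

For \eqref{eq:bil}, put $m(g)=\sd_S(g)+\alpha N(g)$, which is a seminorm. By \eqref{eq:iso}, $|\sd_\cD(g)^2-\sd_S(g)^2|\le2\alpha N(g)m(g)$. For $s>0$ we have
\[
4\cov(g,g')=\sd(sg+g'/s)^2-\sd(sg-g'/s)^2 .
\]
The left-hand side of \eqref{eq:bil} is therefore at most
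\[
\alpha\big(sN(g)+N(g')/s\big)\big(s\,m(g)+m(g')/s\big).
\]
The infimum over $s$ equals $\alpha\big(\sqrt{N(g)m(g')}+\sqrt{N(g')m(g)}\big)^2$. This is at most $2\alpha[N(g)m(g')+N(g')m(g)]$, which is \eqref{eq:bil}.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:iso}. By Lemma~\ref{lem:mem}, the constant in $\Lambda$ can be chosen so that every minimizer satisfies
\begin{equation}\label{eq:alpha}
2\alpha\le\frac{\Lambda}{\sqrt M},\qquad2\alpha P\le\Lambda\sqrt{\Deff},\qquad4\alpha^2P\le\Lambda\sqrt{\frac{\Deff}M}.
\end{equation}

\subsection{The last layer of a minimizer}

\begin{lemma}\label{lem:last}
Every minimizer has $\sd_S(f)\le1$. If $W$ has rank $n$, then $\sd_S(h)>0$, $\nu<1$, and
\[
\|W\|\sd_S(h)\le\frac{\kappa\,\sd_S(f)}{\sqrt{1-\nu}},\qquad\|W\|P_{L-1}\le\frac{\kappa P}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Replace $W$ by $tW$ and optimize $b$. Up to a constant, the objective becomes $\frac12\sd_S(tf-y)^2+\frac\lambda2t^2\|W\|_F^2$. It is minimal at $t=1$, so
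\[
\sd_S(f)^2+\lambda\|W\|_F^2=\cov_S(f,y)\le\sd_S(f).
\]
Hence $\sd_S(f)\le1$, and $\sd_S(f)>0$ if $W\ne0$. In that case $\sd_S(\Pi h)>0$, so $\sd_S(h)>0$ and $\nu<1$. If $W$ has rank $n$, then
\[
\sd_S(f)\ge s_n(W)\sd_S(\Pi h)=s_n(W)\sqrt{1-\nu}\,\sd_S(h),
\]
which gives the first inequality. The second follows from $\|W\|_F\ge\sqrt n\,s_n(W)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $W^+$ be the pseudoinverse of $W$, so that $WW^+=I_n$ and $W^+W=\Pi$. Put $\bar h=\E_Sh$ and
\[
e(x,y)=h(x)-W^+(y-b)-(I-\Pi)\bar h .
\]
The $j$th coordinate of $e$ is the difference between the $j$th neuron and an affine function of the target. Since $\Pi h=W^+(f-b)$, we have the orthogonal decomposition
\begin{equation}\label{eq:dec}
e=W^+(f-y)+(I-\Pi)(h-\bar h).
\end{equation}
By \eqref{eq:dec} and Lemma~\ref{lem:last},
\[
\|W\|^2\|e\|_S^2\le\kappa^2\cE_S+\nu\|W\|^2\sd_S(h)^2\le\kappa^2\Big(\cE_S+\frac\nu{1-\nu}\Big).
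\]
By \eqref{eq:N} and Lemma~\ref{lem:last},
\[
\|W\|N(e)\le\|W\|\big(P_{L-1}+\|W^+\|_F\big)\le\kappa\Big(\frac P{\sqrt n}+\sqrt n\Big).
\]
Now \eqref{eq:iso} and \eqref{eq:alpha} show that $\|W\|\|e\|_\cD$ is at most the right-hand side of \eqref{eq:main}. Finally, \eqref{eq:dec} gives $f-y=We$ and $(I-\Pi)(h-\bar h)=(I-\Pi)e$. Both assertions follow. \qed

\section{Proof of Theorem~\ref{thm:cov}}

Under either measure, $\cov(f,y)=\cov(h,W^Ty)$. We have $N(h)\le P_{L-1}$, $N(W^Ty)\le\|W\|_F$ and $\sd_S(W^Ty)\le\sqrt{\lambda_{\max}}\|W\|_F$. So \eqref{eq:bil} gives
\[
\big|\cov_\cD(f,y)-\cov_S(f,y)\big|\le2\alpha P\sqrt{\lambda_{\max}}+2\alpha U+4\alpha^2P .
\]
Together with \eqref{eq:alpha}, this proves \eqref{eq:cov}.

If $\chi>0$, Lemma~\ref{lem:last} gives $U\le\sqrt n\,\|W\|\sd_S(h)\le\sqrt{n/\chi}$. With \eqref{eq:iso} it also gives
\[
\sd_\cD(f)\le\|W\|\big(\sd_S(h)+\alpha P_{L-1}\big)\le\frac{\sd_S(f)}{\sqrt\chi}+\frac{\kappa\,\alpha P}{\sqrt n}.
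\]
Since $\kappa\le\chi^{-1/2}$, this and \eqref{eq:alpha} prove \eqref{eq:chi}. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

By \eqref{eq:cov}, $2\delta\le\delta+\Lambda U/\sqrt M$, which is the bound on $U$. The bound on $\chi$ follows from \eqref{eq:chi}. If $y$ is independent of $x$, then $\cov_\cD(f,y)=0$. Since $\sd_S(y)^2=\Tr\Sigma\ge1/2$ and $\cE_S\le1/8$,
\[
\cov_S(f,y)\ge\sd_S(y)\big(\sd_S(y)-\sqrt{\cE_S}\big)\ge1/4 .
\]
This proves the last assertion. \qed

\section{Proof of Theorem~\ref{thm:deep}}

Let $\varphi_l(u)=\sigma(W_lu+b_l)$ for $l<L$, and $\varphi_L(u)=Wu+b$. Set $h_L=f$, $A_L(y)=y$, $T_L=I_n$ and $G_L=1$. Define
\[
e_l=h_l-A_l\quad(p\le l\le L),\qquad q_l=\varphi_{l+1}\circ A_l-A_{l+1}\quad(p\le l<L).
\]
Since $e_{l+1}-q_l=\varphi_{l+1}(h_l)-\varphi_{l+1}(A_l)$, we have the pointwise bound
\[
|e_{l+1}-q_l|\le\|W_{l+1}\|\,|e_l| .
\]
Each $T_l$ has $n$ columns, so \eqref{eq:N} gives $N(q_l)\le\sqrt n\,(\|W_{l+1}\|\|T_l\|+\|T_{l+1}\|)$. Apply the pointwise bound under $\cD$, then \eqref{eq:iso} to $q_l$, and then the pointwise bound under $S$. After multiplying by $G_{l+1}$, we obtain
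\begin{align*}
G_{l+1}\|e_{l+1}\|_\cD\le{}&G_l\|e_l\|_\cD+G_l\|e_l\|_S+G_{l+1}\|e_{l+1}\|_S\\
&+\alpha\sqrt n\,\big(G_l\|T_l\|+G_{l+1}\|T_{l+1}\|\big).
\end{align*}
At layer $p$, \eqref{eq:iso} and \eqref{eq:N} give
\[
G_p\|e_p\|_\cD\le G_p\|e_p\|_S+\alpha G_pP_p+\alpha\sqrt n\,G_p\|T_p\| .
\]
Adding these inequalities and using $e_L=f-y$ yields
\[
\sqrt{\cE_\cD}\le\sqrt{\cE_S}+2\sum_{l=p}^{L-1}G_l\|e_l\|_S+\alpha G_pP_p+2\alpha K\sqrt n .
\]
Since $G_pP_p=P/\sqrt{r_{p+1}\cdots r_L}$, the theorem follows from \eqref{eq:alpha}. \qed

\section{Proof of Theorem~\ref{thm:task}}

\subsection{An information bound}

Write $\Ent$ for differential entropy and $\log_+=\max(\log,0)$. For a bounded random vector $X$, let
\[
J(X)=I(X;X+Z)=\Ent(X+Z)-\Ent(Z),
\]
where $Z$ is an independent standard Gaussian vector of the same dimension. We use standard facts about entropy from \citep{cover}, including $J(X)\le\frac12\E|X-\E X|^2$.

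The entropic Kneser--Poulsen theorem \citep[Theorem 1.7]{aishwarya} states that $J(T(X))\le J(X)$ for every $1$-Lipschitz map $T:\R^m\to\R^m$. Padding a vector with zeros does not change $J$, so this also holds for maps between spaces of different dimensions. For any matrix $A$ we deduce that
\begin{equation}\label{eq:lin}
J(AX)\le J(X)+\sum_j\log_+s_j(A).
\end{equation}
To see this, write $A=A'B$, where $\|A'\|\le1$ and $B\succeq I$ is obtained from $(A^TA)^{1/2}$ by raising all eigenvalues below $1$ to $1$. Then $J(AX)\le J(BX)$, and
\[
\Ent(BX+Z)=\log\det B+\Ent(X+B^{-1}Z)\le\log\det B+\Ent(X+Z).
\]
The last step holds because $Z$ has the law of $B^{-1}Z$ plus an independent Gaussian vector.

Now fix any network for the task \eqref{eq:task}, and evaluate it on a fresh example. Split $W_1=[W_1'\ W_1'']$, where $W_1'$ acts on $y$, and put $W_l'=W_l$ for $l\ge2$. Let $F=\sqrt{2n}\,f(x)$, so that $\E|F-\xi|^2=2n\cE_\cD$.

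\begin{lemma}\label{lem:info}
Let $\eta,t_1,\dots,t_L>0$, and put $t=\prod_lt_l$ and $\Phi=\sum_{l,j}\log_+\big(s_j(W_l')/t_l\big)$. The observation $O=(F+\eta Z,\zeta)$ satisfies
\[
I(\xi;O)\le J(t\xi/\eta)+\Phi .
\]
\end{lemma}

\begin{proof}
Condition on $\zeta$, which is independent of $\xi$. Put $X_0=t\xi/\eta$, $X_L=F/\eta$, and $X_l=\sqrt{2n}\,t_{l+1}\cdots t_L\,h_l/\eta$ for $1\le l<L$. By homogeneity, $X_l$ is obtained from $X_{l-1}$ by applying $W_l'/t_l$, then a translation, and then $\sigma$ if $l<L$. The first operation is controlled by \eqref{eq:lin}, and the other two do not increase $J$. Hence $J(X_L)\le J(X_0)+\Phi$. The average of $J(X_L)$ over $\zeta$ is $I(\xi;O)$.
\end{proof}

\subsection{Parts (i)--(iii)}

Apply Lemma~\ref{lem:deff} with $Q_0x=\zeta$, so that $\|Q_0\|_F^2=2k^2$. It gives $\Deff\le Ck$. We intersect this event with that of Lemma~\ref{lem:iso}. The rest of the proof is deterministic and applies to any sequence of minimizers.

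Since $a>1$, we have $\alpha\sqrt n\to0$. Applying \eqref{eq:iso} to $\langle u,y\rangle$ for unit vectors $u$ shows that every eigenvalue of $\Sigma^{1/2}$ is within $\alpha$ of $\sqrt{V/n}$. Thus
\begin{equation}\label{eq:sigma}
\big\|\sqrt{n/V}\,\Sigma^{1/2}-I\big\|\to0,\qquad\sd_S(y)^2\to V .
\end{equation}

\textbf{Parts (i) and (iii).} The targets are nonnegative, so the network that copies $y$ through every layer has zero error and objective $\lambda Ln/2$. Every minimizer therefore satisfies
\[
\rho\le n,\qquad\cE_S\le\lambda Ln=o(n^{-2}).
\]
This proves (i). By \eqref{eq:iso} and $P\le n^{L/2}$,
\begin{equation}\label{eq:test}
\sqrt{\cE_\cD}\le\sqrt{\cE_S}+\alpha(P+\sqrt n)\le o(1/n)+Ck^{3/2}n^{(L-a)/2}.
\end{equation}
This proves (iii).

\textbf{Part (ii).} We first claim that any sequence of networks with $\rho=o(n)$ has $\cE_\cD\ge V-o(1)$. Fix $\eta,\tau>0$ and take all $t_l=\tau$ in Lemma~\ref{lem:info}. Since $\log_+s\le s^2$,
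\[
I(\xi;O)\le n\tau^{2L}/\eta^2+L\rho/\tau^2 .
\]
As $\tau$ is arbitrary, $I(\xi;O)=o(n)$. The coordinates of $\xi$ are independent, so $\sum_jI(\xi_j;O)\le I(\xi;O)$. They lie in $[0,1]$, so Pinsker's inequality gives $\mathrm{Var}(\E[\xi_j\mid O])\le I(\xi_j;O)/2$. Because $F+\eta Z$ is a function of $O$,
\[
2n\cE_\cD+n\eta^2=\E|F+\eta Z-\xi|^2\ge\sum_j\E\,\mathrm{Var}(\xi_j\mid O)\ge2nV-o(n).
\]
As $\eta$ is arbitrary, the claim follows.

For $a<L$, Lemma~\ref{lem:mem} gives $\rho\le(Ck^{L+3}M)^{1/L}=o(n)$. Hence minimizers have $\cE_\cD\ge V-o(1)$.

Suppose that $\chi\ge c>0$ along a subsequence. By (i) and \eqref{eq:sigma}, $\cov_S(f,y)\to V$ and $\lambda_{\max}=O(1/n)$. Theorem~\ref{thm:cov} then gives $\cov_\cD(f,y)\to V$, and $\sd_\cD(f)^2\le4/c$ for large $n$. Multiply $W$ by $\theta=cV/4\le1$, and choose the output bias that minimizes the test error. The new network still has $\rho=o(n)$, but its test error is
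\[
V-2\theta\cov_\cD(f,y)+\theta^2\sd_\cD(f)^2\le V-cV^2/4+o(1).
\]
This contradicts the claim, so $\chi\to0$.

\subsection{Part (iv)}

Let $a>L+2$ and $\varepsilon=\sqrt{2\cE_\cD}+n^{-2}$. By \eqref{eq:test}, $n\varepsilon\to0$.

\textbf{Step 1: a lower bound on $\Phi$.} Take $\eta^2=\varepsilon$. Then $\E|F+\eta Z-\xi|^2\le n(\varepsilon^2+\varepsilon)$. Gaussians maximize entropy for a given second moment, so
\[
I(\xi;O)\ge\Ent(\xi)-\frac n2\log\big(2\pi e(\varepsilon^2+\varepsilon)\big).
\]
Each $\xi_j$ has Fisher information $4\pi^2$, and adding independent noise does not increase Fisher information. De Bruijn's identity therefore gives $\Ent(\xi+sZ)\le\Ent(\xi)+2\pi^2ns^2$. With $s=\eta/t$,
\[
J(t\xi/\eta)=\Ent(\xi+sZ)-\frac n2\log(2\pi es^2)\le\Ent(\xi)+\frac{2\pi^2n\varepsilon}{t^2}-\frac n2\log(2\pi e\varepsilon)+n\log t .
\]
By Lemma~\ref{lem:info}, for all fixed $t_1,\dots,t_L$,
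\begin{equation}\label{eq:phi}
\Phi\ge-n\log t-\frac n2\log(1+\varepsilon)-\frac{2\pi^2n\varepsilon}{t^2}=-n\log t-o(1).
\end{equation}

\textbf{Step 2: all singular values are near $0$ or $1$.} Let $\Phi_0$ be the value of $\Phi$ when all $t_l=e^{-1/2}$. Put
\[
\psi(s)=s^2/2-\log_+(\sqrt e\,s).
\]
For $0\le s\le e^{-1/2}$ we have $\psi(s)=s^2/2$. For larger $s$ we have $\psi(s)=(s^2-1)/2-\log s\ge(s-1)^2/2$. By \eqref{eq:phi}, $\Phi_0\ge Ln/2-o(1)$. Since $\rho\le n$,
\[
\frac12\|W_1''\|_F^2+\sum_{l,j}\psi\big(s_j(W_l')\big)=\frac{L\rho}2-\Phi_0\le o(1).
\]
Hence $\|W_1''\|_F\to0$, and all singular values of all the $W_l'$ are uniformly within $o(1)$ of $\{0,1\}$. The left-hand side is nonnegative, so we also have $\Phi_0\le Ln/2$.

\textbf{Step 3: the Gram matrix.} Let $m\le n$ be the number of singular values of $W$ that are near $1$. Change $t_L$ to $e^{-3/2}$ and keep the other $t_l$. For large $n$, the new value of $\Phi$ is exactly $\Phi_0+m$. By \eqref{eq:phi},
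\[
Ln/2+m\ge\Phi_0+m\ge Ln/2+n-o(1).
\]
Since $m$ is an integer, $m=n$ for large $n$. Thus $\|WW^T-I\|\to0$ and $\kappa\to1$. By \eqref{eq:sigma}, with $\gamma=\lambda_{\min}/4$, both normalized matrices in the definition of NRC3 are within $o(1)$ of $I/\sqrt n$ in Frobenius norm. So $\NRC3\to0$.

\textbf{Step 4: the features.} By Step 2 and the Lipschitz property of $\sd_S$,
\[
\sd_S(h)\le\Big(\prod_{l=2}^{L-1}\|W_l\|\Big)\big(\|W_1'\|\sd_S(y)+\|W_1''\|\big)\le\sqrt V+o(1).
\]
On the other hand,
\[
\sqrt V-o(1)\le\sd_S(y)-\sqrt{\cE_S}\le\sd_S(f)\le\|W\|\sqrt{1-\nu}\,\sd_S(h).
\]
Since $\|W\|\to1$, we conclude that $\nu\to0$. Hence $\NRC1\le\NRC2\to0$ and $\chi\to1$. \qed

\end{document}
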